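\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inn}{\mathsf{in}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\wh}{\widehat}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Narrow Networks and Low-Rank Tensor Approximations\\ Can Require Doubly Exponential Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of approximating a function by a one-hidden-layer network of width $k$, or a tensor by a sum of $k$ rank-one terms. We give an explicit cubic form in $k$ variables that can be approximated arbitrarily well with $k$ terms, but for which error $\eps$ forces weights of size $(1/\eps)^{2^{\Omega(k)}}$, already when $\eps$ is inverse polynomial in $k$. This applies to tanh, sigmoid and GELU networks with an affine term. It also shows that border rank decompositions can require exponential order of approximation and exponential error degree, for both tensor rank and Waring rank. In particular, the exponential upper bound of Lehmkuhl and Lickteig (1989) cannot be replaced by a polynomial.

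Our construction chains together blocks of constant size by clumping neurons from adjacent blocks. A multi-scale analysis shows that in every approximation, the scale of each block is at most roughly the square of the previous one.
\end{abstract}

\tableofcontents

\section{Introduction}

We study how large the weights of a narrow one-hidden-layer network have to be. A network of width $k$ with activation $\sigma$ is a function
\begin{equation}\label{eq:net}
F(x)=w_0+\langle w,x\rangle+\sum_{i=1}^k\lambda_i\,\sigma(\langle u_i,x\rangle+b_i),
\end{equation}
and we measure error in the norm $\norm{\cdot}_2$ of $L^2$ under the standard Gaussian. The higher moment tensors of $F$ have rank at most $k$, so fitting such a network entails fitting a tensor by $k$ rank-one terms.

If the neurons are not assumed to be well-conditioned, large terms can cancel. Chen, Dou, Goel, Klivans and Meka~\cite{CDGKM} showed how to learn narrow ReLU networks in this regime, given a bound on the output weights. Their main obstacle is a configuration of neurons with a \emph{tower of scales}, each a power of the one before, and they close by pointing to other tensor problems without separation conditions. A basic question about those problems is whether towers are ever forced. A tower might just be a bad way of writing down the function. Can we always move, at a cost of $\eps$ in error, to a representation of the same width whose weights grow only like $(1/\eps)^{\poly(k)}$?

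This paper shows that we cannot, even for symmetric tensors of order three.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that for every $m\ge2$ and $k=252m+4$ there is an explicit symmetric tensor $T\in\mathbb{Z}^{k\times k\times k}$, with entries bounded by $k^C$, for which the following hold.
\begin{enumerate}
\item $T$ is a limit of sums of $k$ real symmetric rank-one tensors, and its border rank is exactly $k$.
\item If $0<\eps\le k^{-C}$ and $a_i,b_i,c_i\in\C^k$ satisfy $\norm{T-\sum_{i=1}^k a_i\otimes b_i\otimes c_i}_F\le\eps$, then
\[
\max_i\ \norm{a_i}\norm{b_i}\norm{c_i}\ \ge\ (k^C\eps)^{-2^{m-1}}.
\]
\end{enumerate}
\end{theorem}

For tensors, the question is an old one in algebraic complexity. Every tensor of border rank $k$ is the limit of a curve of tensors of rank at most $k$, and the cost of turning the curve into an exact decomposition is governed by its degree~\cite{Bini}. Lehmkuhl and Lickteig~\cite{LL} proved that order of approximation $2^{\poly(k)}$ always suffices. Polynomial bounds are known under additional hypotheses on the slices~\cite{GKO}. Theorem~\ref{thm:main} shows that in general the truth is exponential.

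\begin{corollary}\label{cor:order}
Let $T$ be the tensor of Theorem~\ref{thm:main}.
\begin{enumerate}
\item (Order of approximation.) If $a_i,b_i,c_i\in\C[t]^k$ and $\sum_{i=1}^k a_i\otimes b_i\otimes c_i=t^hT+O(t^{h+1})$, then $h\ge2^{m-1}$.
\item (Error degree.) If $T(t)$ is a polynomial of degree $e$ with $T(0)=T$, and $T(t)$ has rank at most $k$ for all small $t>0$, then $e\ge2^{m-1}/k^3$.
\end{enumerate}
\end{corollary}

\noindent Since $T$ also has border Waring rank $k$, the same bounds hold for Waring decompositions. For networks we obtain the following.

\begin{corollary}\label{cor:net}
Let $\sigma$ be $2$-Lipschitz with bounded fourth derivative, and suppose $\sigma''(b)=0\ne\sigma'''(b)$ for some $b$, as for tanh, sigmoid and GELU. Let $f(x)=T(x,x,x)$ and $0<\eps\le k^{-C}$.
\begin{enumerate}
\item Some network $F$ of width $k$ has $\norm{F-f}_2\le\eps$.
\item Every such network has $\max_i|\lambda_i|\norm{u_i}\ge(k^C\eps)^{-2^{m-1}}$.
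\item Some network of width at most $1.07k$ has error $\eps$ and all parameters bounded by $\poly(k/\eps)$.
\end{enumerate}
\end{corollary}

\noindent Thus a width-$k$ hypothesis of error $k^{-2C}$ has a weight with $2^{\Omega(k)}$ binary digits. Gradient flow on the square loss moves the parameters by at most $\sqrt{sL_0}$ in time $s$, where $L_0$ is the initial loss. So from any initialization of size $2^{\poly(k)}$, it needs time $2^{2^{\Omega(k)}}$ to reach this error. By part 1, these conclusions persist for a target that is itself a width-$k$ network.

\subsection{Technical overview}

\paragraph{From additive to relative error.} It is easy to write down a convergent family of networks with a tower of scales. The difficulty is to rule out every other family with the same limit. An approximation only has to satisfy equations up to an additive $\eps$, while we need to control quantities of size $\eps^{2^m}$.

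We therefore work with a tensor that has $k$ linearly independent slices. The span of the matrices $a_i\otimes b_i$ must then be close to the space of slices of $T$. So every linear combination of these matrices, however small it becomes through cancellation, is within \emph{relative} error about $\eps$ of a slice. This constraint is just as strong at every scale.

\paragraph{Two scales in one block.} Our basic block has $256$ neurons, indexed by $\{\pm1\}^8$. They stay far from one another, but they lie within a small distance $\theta$ of a low-dimensional subspace. Two quadruples of neurons converge to parallelograms. The \emph{input} quadruple is at distance about $\theta$ from being linearly dependent, and the \emph{output} quadruple is at distance about $\theta^2$.

\paragraph{Clumping.} We take $m$ blocks and merge each output neuron of block $j$ with the corresponding input neuron of block $j+1$. In~\cite{CDGKM}, nearby neurons are clumped in order to remove ill-conditioning. Here clumping creates it: the shared quadruple has to serve both blocks, which suggests $\theta_{j+1}\approx\theta_j^2$. Clumping leaves an error of constant size, and we make this error part of the target. It supplies the slices needed to bring their number up to $k$.

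\paragraph{Rigidity.} We first show that the slice space contains only the $k$ intended rank-one matrices, up to scaling, and has no tangent directions at them. This matches the neurons of any approximation with the intended ones. We then study their deviations from the limit. A single linear rigidity lemma, applied twice in each block, shows that the largest deviations follow the intended pattern at some scale $\theta_j$ and that what remains has size at most $\theta_j^2$. Comparing adjacent blocks gives $|\theta_{j+1}|\le\poly(k)|\theta_j|^2$.

\subsection{Related work}

\paragraph{Narrow networks and diverging weights.} The exponent in the running time of~\cite{CDGKM} was improved to $O(k^2)$ in~\cite{CN} and to $O(k)$ in~\cite{DK}. These guarantees are also stated in terms of the size of the output weights. It is known that tensors of bounded rank~\cite{dSL} and networks of fixed size~\cite{PRV} need not form closed sets, and that weights diverge on the way to a missing limit point. Our result concerns the rate of this divergence.

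\paragraph{Border rank.} B\"urgisser~\cite{Bur} extended the exponential upper bound of~\cite{LL} to arithmetic circuits. The closest recent work is that of Ganesh, Koiran and Oliveira~\cite{GKO}, who bound the order and the error degree using commutativity properties of slices. We are not aware of an earlier superpolynomial lower bound on either quantity for border rank. The bounds on Waring rank in terms of border Waring rank in~\cite{DGIJL,Shp} do not proceed by bounding the error degree. Corollary~\ref{cor:order} shows that interpolating an optimal border decomposition cannot give a polynomial bound by counting interpolation points. Franks and Reichenbach~\cite{FR} proved that tensor \emph{scaling} can require doubly exponential condition numbers. There one designs the tensor being acted on, whereas for border rank it is always the diagonal tensor.

\paragraph{Borrowed ideas.} Cubics that arise from distinct points becoming linearly dependent in the limit appear as the wild forms of~\cite{BB,HMV}, and our block is in this spirit. Studying minimal border rank through the slice space is standard. Repeated squaring is the usual source of doubly exponential solutions, as in Khachiyan's semidefinite program (see~\cite{PT}). The proof of Corollary~\ref{cor:order} uses simultaneous diagonalization~\cite{LRA}.

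\section{Technical Preliminaries}

\paragraph{Notation.} We write $x\lesssim y$ or $x=O^*(y)$ if $|x|\le k^{c}y$ for an absolute constant $c$. We always assume $\eps\le k^{-C}$ with $C$ large enough that $x\lesssim\eps x+y$ implies $x\lesssim y$. When an error parameter $\eta$ has been specified, $\approx$ means equality up to $O^*(\eta)$. For linear and bilinear maps it refers to arguments of norm $O(1)$. Expectations over finite sets are uniform.

\subsection{Networks and moment tensors}

Let $\mathrm{He}_3(x)$ be the tensor with entries $x_ax_bx_c-x_a\delta_{bc}-x_b\delta_{ac}-x_c\delta_{ab}$, and set $M(F)=\frac16\E[F(x)\mathrm{He}_3(x)]$ for Gaussian $x$. The following standard facts hold because $\langle M(F),\mathrm{He}_3\rangle$ is the projection of $F$ to the Hermite polynomials of degree three, and has squared norm $6\norm{M(F)}_F^2$.

\begin{lemma}\label{lem:hermite}
We have $\norm{M(F)}_F^2\le\mathrm{Var}(F)/6$. The map $M$ sends affine functions to zero, functions of $\langle u,x\rangle$ to multiples of $u^{\otimes3}$, and $T(x,x,x)$ to $T$ for symmetric $T$.
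\end{lemma}

\subsection{A weighted cube}

Let $U=\{\pm1\}^8$. For $S\subseteq[8]$ let $\chi_S(p)=\prod_{l\in S}p_l$, and put $\chi=\chi_{[8]}$. We expand functions on $U$ as $u=\sum_S\wh u(S)\chi_S$ and write $S+S'$ for symmetric difference.

The indices $1,2$ are \emph{heavy} and have degree two. The indices $3,\dots,8$ are \emph{light} and have degree one. Let $\deg S$ be the total degree of $S$, so that $\deg[8]=10$. We write $u^{\le s}$ and $u^{=s}$ for the parts of $u$ of the indicated degrees, and $R_{\le s},R_{=s},R_{>s}$ for the corresponding spaces of functions. Sets and functions of degree at most two are called \emph{low}.

Let $Q=\{\pm1\}^2$. The \emph{input square} and the \emph{output square} are the disjoint images of
\[
\inn(q)=(q_1,1,q_2,1,1,1,1,1),\qquad \out(q)=(q_1,q_2,-1,-1,-1,-1,-1,-1).
\]
Their sets of \emph{directions} are $\{1,3\}$, of degree three, and $\{1,2\}$, of degree four. A function on $Q$ is \emph{affine} if its $q_1q_2$ coefficient is zero. Products of two affine functions span all functions on $Q$.

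\begin{lemma}\label{lem:cube}
\leavevmode
\begin{enumerate}
\item[(a)] A set of degree at most four is a disjoint union of two low sets. A set of degree at least five has a subset of degree three.
\item[(b)] A low function is affine on both squares. The low functions that vanish on a given square are spanned by $\{0,1\}$-valued ones.
\item[(c)] Let $K$ be the set of directions of either square, let $s\in\{2,3\}$, and let $\deg S>s$. Then some low set $L$ disjoint from $S\cup K$ has $\deg(S\cup L)\ge s+3$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In the first case, split off a heavy index if there is one, and otherwise split the light indices evenly. In the second, take a heavy and a light index, or three light indices.

(b) No low set contains $K$. For the input square, use the basis $\prod_{l\in L}(1-p_l)/2$ of $R_{\le2}$, with $L$ low. The three functions with $L\subset K$ are independent on the square and the others vanish there. For the output square, use $(1+p_l)/2$ instead.

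(c) Let $n=s+3-\deg S\le2$. If $n\le0$, take $L=\emptyset$. Otherwise $\deg S\le6-n$, so $S$ misses at least $n$ light indices, which settles $K=\{1,2\}$. For $K=\{1,3\}$, take $L=\{2\}$ if $2\notin S$. If $2\in S$, then $S$ has at most $4-n$ light indices and misses at least $n$ of $4,\dots,8$.
\end{proof}

\section{First Attempt: A Single Block}

Define the \emph{level} of a set by $\ell(S)=\min\{\max\{\deg S-2,0\},4\}$, and for a scale $t>0$ let
\[
u^{(t)}=\sum_S t^{\ell(S)}\,\wh u(S)\chi_S .
\]
Call a triple $(S,S',S'')$ \emph{tight} if $S+S'+S''=[8]$ and either two of the sets are low, or the three sets partition $[8]$ and all have degree in $\{2,3,4,5\}$. Define the symmetric trilinear form
\[
\Phi_0(u,v,w)=\sum_{(S,S',S'')\text{ tight}}\wh u(S)\,\wh v(S')\,\wh w(S'').
\]
By Lemma~\ref{lem:cube}(a), every set $S$ belongs to a tight triple. If $2\le\deg S\le4$, the other two sets can be chosen of degree at least three.

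\begin{lemma}\label{lem:block}
For bounded $u$ we have $t^{-4}\,\E[\chi\cdot(u^{(t)})^3]=\Phi_0(u,u,u)+O(t)$.
\end{lemma}

\begin{proof}
A triple with $S+S'+S''=[8]$ contributes with the factor $t^{\ell(S)+\ell(S')+\ell(S'')-4}$. If one set has degree at least six, the exponent is nonnegative, and it is zero exactly when the other two are low. Otherwise each level is at least the degree minus two, and the degrees sum to at least ten. The exponent is again nonnegative, and it is zero exactly for partitions with all degrees at least two.
\end{proof}

The left side is a combination of the cubes of the $256$ linear forms $u\mapsto u^{(t)}(p)$, which we think of as neurons. It achieves error $O(t)$ with weights $t^{-4}$, and independent copies of the block do no worse. The feature we will exploit is that the two squares flatten at different rates:
\begin{equation}\label{eq:rates}
\E[q_1q_2\,u^{(t)}(\inn(q))]=t\,\wh u(\{1,3\})+O(t^2),\qquad
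\E[q_1q_2\,u^{(t)}(\out(q))]=t^2\,\wh u(\{1,2\})+O(t^3).
\end{equation}

\section{Clumping Blocks into a Chain}

\subsection{The tensor}

Let $\Omega$ consist of $m$ copies of $U$, called \emph{blocks}, where the point $(j,\out(q))$ is identified with $(j+1,\inn(q))$. The four shared points form \emph{joint} $j$. Thus $|\Omega|=256m-4(m-1)=k$.

Let $\cG$ be the space of tuples $g=(g_1,\dots,g_m;\gamma^g_1,\dots,\gamma^g_{m-1})$ of functions $g_j:U\to\C$ and $\gamma_j^g:Q\to\C$ such that for every $j<m$,
\begin{align}
g_j^{\le2}\circ\out&=g_{j+1}^{\le2}\circ\inn,\label{eq:match}\\
\E[q_1q_2\,\gamma^g_j]&=\wh g_{j+1}(\{1,3\})-\wh g_j(\{1,2\}).\label{eq:defect}
\end{align}
Write $\bar g_j$ for the affine function in \eqref{eq:match}. Each $\omega=(j,p)\in\Omega$ defines a linear form $e_\omega(g)=g_j^{\le2}(p)$. We norm $\cG$ by the largest Fourier coefficient of any component, and use the induced norms for forms and maps. Define
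\begin{equation}\label{eq:Phi}
\Phi(f,g,h)=\sum_{j=1}^m\Phi_0(f_j,g_j,h_j)-\frac1{64}\sum_{j=1}^{m-1}\E\Bigl[q_1q_2\bigl(\bar f_j\gamma_j^g\gamma_j^h+\bar g_j\gamma_j^f\gamma_j^h+\bar h_j\gamma_j^f\gamma_j^g\bigr)\Bigr].
\end{equation}
We call the terms of the second sum the \emph{joint terms}.

Equation \eqref{eq:defect} determines one coefficient of $\gamma_j^g$. Equation \eqref{eq:match} determines three coefficients of $g_{j+1}$:
\begin{gather*}
\wh g_{j+1}(\{1\})=\wh g_j(\{1\}),\qquad
\wh g_{j+1}(\{3\})=\wh g_j(\{2\})-\sum_{l\ge4}\wh g_{j+1}(\{3,l\}),\\
\wh g_{j+1}(\emptyset)=\sum_{L\cap\{1,2\}=\emptyset}(-1)^{|L|}\wh g_j(L)-\sum_{L\ne\emptyset,\ L\cap\{1,3\}=\emptyset}\wh g_{j+1}(L),
\end{gather*}
where $L$ ranges over low sets. The remaining $256m$ coefficients are coordinates on $\cG$. Each determined coefficient is a sum of $O(k)$ coordinates with signs. Hence our norms agree with the Euclidean norms in these coordinates up to $\poly(k)$ factors.

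Let $\cG'\subset\cG$ be obtained by setting to zero, for each $j\ge2$, the four coordinates $\wh g_j(S)$ with $S\supseteq[8]\setminus\{1,3\}$. Then $\dim\cG'=k$. \emph{The tensor $T$ of Theorem~\ref{thm:main} is $64\Phi$ restricted to $\cG'$.} Its entries are integers of size $\poly(k)$.

\begin{lemma}\label{lem:upper}
$\Phi$ is a limit of sums of $k$ real symmetric rank-one tensors.
\end{lemma}

\begin{proof}
Let $t\to0$ with $m$ fixed, and put $t_j=t^{2^{j-1}}$. For $g\in\cG$ we define $G_j=(g_j+\alpha_j)^{(t_j)}$, where $\alpha_1=0$ and $\alpha_{j+1}$ is a combination of $1,p_1,p_3$. We choose $\alpha_{j+1}$ so that $G_{j+1}\circ\inn-G_j\circ\out$ and $t_j^2\gamma_j^g$ have the same affine part. By induction and \eqref{eq:match}, $\alpha_j$ is linear in $g$, with real coefficients of size $O(t)$. Since $t_{j+1}=t_j^2$, equations \eqref{eq:rates} and \eqref{eq:defect} take care of the $q_1q_2$ coefficient, and we get
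\[
G_{j+1}\circ\inn-G_j\circ\out=t_j^2\,(\gamma_j^g+O(t)).
\]
By Lemma~\ref{lem:block}, $\sum_jt_j^{-4}\E[\chi G_j^3]=\sum_j\Phi_0(g_j,g_j,g_j)+O(t)$. The left side has $256m$ cubes.

At a point $q$ of joint $j$ there are two of them, $\lambda y^3$ and $\lambda'y'^3$. Here $y=G_j(\out(q))$, $y'=G_{j+1}(\inn(q))$, $\lambda=q_1q_2t_j^{-4}/256$ and $\lambda'=t_j^{-4}\lambda$. We clump them into $(\lambda+\lambda')z^3$, where $z=(\lambda y+\lambda'y')/(\lambda+\lambda')$. This subtracts
\[
\frac{\lambda\lambda'}{\lambda+\lambda'}(y'-y)^2\Bigl(3z+\frac{\lambda-\lambda'}{\lambda+\lambda'}(y'-y)\Bigr)=\frac{3q_1q_2}{256}\,\bar g_j(q)\,\gamma^g_j(q)^2+O(t)
\]
from the sum. After clumping at all joints we have $k$ cubes, and their sum is $\Phi(g,g,g)+O(t)$.
\end{proof}

\noindent This family has weights $O(t^{-2^{m+1}})$, so the exponent in Theorem~\ref{thm:main} is correct up to a factor of four.

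\subsection{Test vectors and slices}

Call $x\in\cG$ \emph{low} if all $x_j$ are low and all $\gamma^x_j$ are zero. A low element is a function on $\Omega$, and $\one$ denotes the constant function. The low elements form a complement to
\[
\cK=\{g\in\cG:\ g_j^{\le2}=0\text{ for all }j\}.
\]
For an affine function $u$ on $Q$, let $\kappa_ju\in\cK$ have $\gamma_j=u$ and all other components zero. For a function $u$ on $U$, define $g=\iota_ju$ by $g_j=u$ and
\[
g_i(p)=g_{i-1}^{\le2}(\out(p_1,p_3))\quad(i>j),\qquad g_i(p)=g_{i+1}^{\le2}(\inn(p_1,p_2))\quad(i<j),
\]
where each $\gamma^g_i$ is the multiple of $q_1q_2$ required by \eqref{eq:defect}. If $u\in R_{>2}$, then $g_i=0$ for all $i\neq j$. If $u$ is low, then $\iota_ju$ is low and equals $u\circ r_j$ for a map $r_j:\Omega\to U$ that does not depend on $u$.

Relative to a fixed block $j$, the \emph{near square} of block $i$ is its input square if $i>j$ and its output square if $i<j$. Working outwards from block $j$, we can write every $g\in\cG$ as
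\begin{equation}\label{eq:decomp}
g=\iota_jg_j+\sum_{i\ne j}\iota_iu_i+\sum_i\kappa_iv_i,\qquad u_i^{\le2}=0\text{ on the near square of block }i.
\end{equation}
Explicitly, $u_i=g_i-g_i^{\le2}(\inn(p_1,p_3))$ for $i>j$, $u_i=g_i-g_i^{\le2}(\out(p_1,p_2))$ for $i<j$, and $v_i$ is the affine part of $\gamma_i^g$. Every summand has norm $O(\norm g)$. The element $\iota_iu_i$ vanishes on all blocks on the same side of $i$ as $j$.

A \emph{slice} is a symmetric bilinear form $X_h=\Phi(\cdot,\cdot,h)$. The following formulas are read off from \eqref{eq:Phi}. In them, $x,y$ are low and $u,v$ are affine.
\begin{align}
X_h(x,y)&=\textstyle\sum_i\E[\chi h_ix_iy_i],\label{eq:F1}\\
X_h(\kappa_iu,\kappa_iv)&=-\tfrac1{64}\E[q_1q_2\,\bar h_iuv],\qquad X_h(\kappa_iu,x)=-\tfrac1{64}\E[q_1q_2\,\gamma_i^hu\bar x_i],\label{eq:F2}\\
X_h(\iota_i\chi_S,x)&=\E[\chi\chi_S\,h_i^{\le2}x_i]\qquad\text{if }\deg S\ge6,\label{eq:F3}\\
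X_h(g,\one)&=\textstyle\sum_i\E[\chi h_i^{\le2}g_i]-\tfrac1{64}\sum_i\E[q_1q_2\,\gamma_i^h\gamma_i^g]\qquad\text{if }g\in\cK.\label{eq:F4}
\end{align}
In particular, $X_h(x,y)$ depends only on the pointwise product $xy$.

\section{Locating the Neurons}

\subsection{From additive to relative error}

\begin{lemma}\label{lem:flat}
For $h\in\cG'$ we have $\norm h\lesssim\norm{X_h}$.
\end{lemma}

\begin{proof}
Let $\eta=\norm{X_h}$. By \eqref{eq:F2}, $\bar h_i\approx0$ and $\gamma_i^h\approx0$ for all $i$. So the joint terms are small, and $Y(f,g)=\sum_i\Phi_0(f_i,g_i,h_i)\approx0$.

By the definition of $\cG'$, $\Phi_0(u,v,h_i)=0$ when $i\ge2$ and $u,v$ are combinations of $1,p_1,p_3$. Hence blocks after $i$ contribute nothing to $Y(\iota_iu,\iota_iv)$, for any $u,v$. For $i\ge2$, the blocks before $i$ contribute exactly $Y(\iota_iu',\iota_iv')$, where $u'(p)=u^{\le2}(\inn(p_1,p_3))$ and $v'$ is defined likewise. Therefore $\Phi_0(u,v,h_i)\approx0$ for all $i,u,v$. Every set lies in a tight triple, so $h_i\approx0$.
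\end{proof}

By Lemma~\ref{lem:upper}, the map $h\mapsto X_h$ has rank at most $k$. So Lemma~\ref{lem:flat} gives a projection $\pi:\cG\to\cG'$ of norm $O^*(1)$ with $X_{\pi h}=X_h$. By symmetry, $\Phi(f,g,h)=\Phi(\pi f,\pi g,\pi h)$. It follows that $T$ has $k$ independent slices, which together with Lemma~\ref{lem:upper} proves part 1 of Theorem~\ref{thm:main}.

For part 2, we compose the given approximation with $\pi$ and divide by $64$. This changes all norms by at most $\poly(k)$ factors. From now on, we fix linear forms $a_i,b_i,c_i$ on $\cG$ with
\[
\Phi'=\sum_{i=1}^ka_i\otimes b_i\otimes c_i,\qquad\norm{\Phi'-\Phi}\lesssim\eps.
\]

\begin{lemma}\label{lem:relative}
The forms $a_i\otimes b_i$ are linearly independent. Every $Z=\sum_i\mu_i\,a_i\otimes b_i$ is within $O^*(\eps\norm Z)$ of a slice, and $|\mu_i|\lesssim\norm{c_i}\norm Z$.
\end{lemma}

\begin{proof}
For $h\in\cG'$ let $Z_h=\Phi'(\cdot,\cdot,h)=\sum_ic_i(h)\,a_i\otimes b_i$. Then $\norm{Z_h-X_h}\lesssim\eps\norm h$, so $\norm h\lesssim\norm{Z_h}$ by Lemma~\ref{lem:flat}. The $Z_h$ thus form a space of dimension $k$. This must be the span of the $a_i\otimes b_i$, and all three claims follow.
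\end{proof}

\subsection{Slices close to rank one}

In the next two lemmas, $\eta$ is arbitrary.

\begin{lemma}\label{lem:vanish}
Suppose $X_h\approx0$ on $\cK\times\cK$. Then for every $i$:
\begin{enumerate}
\item[(a)] $\bar h_i\approx0$, $\ \wh h_i(S)\approx0$ whenever $2\le\deg S\le4$, and $\E[q_1q_2\gamma_i^h]\approx0$.
\item[(b)] If $x$ is low and $X_h(\cdot,x)\approx0$ on $\cK$, then $h_i^{\le2}x_i\approx0$, and $\gamma_i^h\bar x_i$ is within $O^*(\eta)$ of a constant function.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim of (a) follows from \eqref{eq:F2}. It implies that the joint terms of $X_h$ are small on $\cK\times\cK$. Complete $S$ to a tight triple with $\deg S',\deg S''\ge3$. Then $\wh h_i(S)\approx X_h(\iota_i\chi_{S'},\iota_i\chi_{S''})\approx0$. The last claim of (a) now follows from \eqref{eq:defect}.

For (b), the function $h_i^{\le2}x_i$ has degree at most four, so \eqref{eq:F3} gives all its coefficients. Formula \eqref{eq:F2} gives all nonconstant coefficients of $\gamma_i^h\bar x_i$.
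\end{proof}

\begin{lemma}\label{lem:tangent}
Let $\omega\in\Omega$, and let $\Delta$ be a linear form with $\Delta(\one)=0$. If $\Delta\otimes e_\omega+e_\omega\otimes\Delta\approx X_h$ for some $h$, then $\Delta\approx0$.
\end{lemma}

\begin{proof}
For $x=\iota_i\chi_L$ with $L$ low, we have $x^2=\one$. Hence $2\Delta(x)x(\omega)\approx X_h(x,x)=X_h(\one,\one)\approx0$. By \eqref{eq:decomp}, $\Delta\approx0$ on all low elements.

The slice $X_h$ is small on pairs of vectors from $\ker e_\omega\supseteq\cK$. So Lemma~\ref{lem:vanish}(b) applies to $x=\iota_i(p_l\pm1)$ for each $l\in[8]$, with the sign chosen so that $x(\omega)=0$. It shows that $h_i^{\le2}\approx0$ at all but one point of $U$. Since $\E[\chi h_i^{\le2}]=0$, it is small at that point too. Taking $l=1,2$ shows in the same way that $\gamma_i^h\approx0$ at all but one point of $Q$, and Lemma~\ref{lem:vanish}(a) handles the last point. Now \eqref{eq:F4} gives $\Delta(g)\approx X_h(g,\one)\approx0$ for $g\in\cK$.
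\end{proof}

\begin{lemma}\label{lem:locate}
The terms of $\Phi'$ can be indexed by $\Omega$, and their factors rescaled, so that $a_\omega=e_\omega+O^*(\eps)$ and $b_\omega=e_\omega+O^*(\eps)$ for all $\omega\in\Omega$.
\end{lemma}

\begin{proof}
Take one term, scaled so that $\norm a=\norm b=1$. By Lemma~\ref{lem:relative}, $a\otimes b$ is within $O^*(\eps)$ of a symmetric form. So $b$ is within $O^*(\eps)$ of a multiple of $a$, and $a\otimes a=X_h+O^*(\eps)$ for some $h$.

The space $\cK$ has a basis consisting of $\kappa_i1,\kappa_iq_1,\kappa_iq_2$ and the $\iota_i\chi_S$ with $\deg S\ge3$. Each basis vector $g$ satisfies $X_h(g,g)=0$. Indeed, $(S,S,[8])$ is not tight, each $(\gamma_i^g)^2$ is constant, and $\bar h_i$ is affine. Thus $a=O^*(\sqrt\eps)$ on $\cK$. By \eqref{eq:F1}, $a(\iota_i\chi_L)^2=a(\one)^2+O^*(\eps)$ for low $L$. It follows that $|a(\one)|\gtrsim1$, and we rescale so that $a(\one)=b(\one)=1$.

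Now $a(\iota_ip_l)$ is within $O^*(\eps)$ of a sign $p^i_l$. By \eqref{eq:F1} again, $a(\iota_iu)=u(p^i)+O^*(\eps)$ for every low $u$ of norm $O(1)$. Suppose $i<i'$, and let $u,u'$ be low functions vanishing on the output and input square respectively. Then $\iota_iu\cdot\iota_{i'}u'=0$, so $u(p^i)u'(p^{i'})=O^*(\eps)$. Hence $p^i$ lies in the output square or $p^{i'}$ lies in the input square. Let $j$ be the first index with $p^j$ outside the output square, or $j=m$ if there is none. Then $p^i$ lies in the near square for every $i\ne j$. By \eqref{eq:decomp}, $a=e_\omega+\Delta$ with $\omega=(j,p^j)$ and $\norm\Delta\lesssim\sqrt\eps$. As $\Delta\otimes\Delta=O^*(\eps)$, Lemma~\ref{lem:tangent} improves this to $\norm\Delta\lesssim\eps$. The same bound follows for $b-e_\omega$.

Suppose that two terms, with factors $a,b$ and $a',b'$, are assigned to the same $\omega$. Let $\rho=\norm{a-a'}+\norm{b-b'}$. Then
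\[
a\otimes b-a'\otimes b'=(a-a')\otimes e_\omega+e_\omega\otimes(b-b')+O^*(\eps\rho).
\]
By Lemma~\ref{lem:relative}, this form is within $O^*(\eps\rho)$ of a slice. Putting $\one$ in either argument and using symmetry gives $a-a'=b-b'+O^*(\eps\rho)$. Lemma~\ref{lem:tangent} then gives $\rho\lesssim\eps\rho$. So $\rho=0$, which contradicts linear independence. The assignment of the $k$ terms to the $k$ points of $\Omega$ is therefore a bijection.
\end{proof}

\section{Squaring the Scale in Every Block}

Fix a block $j$. Write $x_S=\iota_j\chi_S$, and set
\[
\cT=\iota_j(R_{\le2}),\qquad \cN_s=\cN^j_s=\{g\in\cG:\ g_j^{\le s}=0\}\quad(s=2,3).
\]
Then $\cG=\cT\oplus\cN_2$ and $\cN_2=\iota_j(R_{=3})\oplus\cN_3$. The forms $e_\omega$ of block $j$ vanish on $\cN_2$. Our goal is to understand the small values that $a_\omega$ and $b_\omega$ take there.

\subsection{Linear rigidity}

\begin{lemma}\label{lem:rigid}
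Let $\eta\geq0$ and $s\in\{2,3\}$, and call a set $F$ \emph{high} if $\deg F\ge s+3$. Let $g\mapsto\phi_g$ be a linear map from $\cN_s$ to $R_{>s}$. Suppose that for each high $F$ there is a slice $X^F$ such that $X^F\approx0$ on $\cN_2\times\cN_2$ and
\begin{equation}\label{eq:hyp}
X^F(g,x_L)\approx\wh{\phi_g}(F+L)\qquad\text{for all }g\in\cN_s\text{ and all low }L.
\end{equation}
Then there is $\theta\in\C$ with $\phi_g\approx\theta\,g_j^{=3}$ for all $g\in\cN_s$. In particular, $\phi\approx0$ if $s=3$.
\end{lemma}

\begin{proof}
Write $X^F=X_h$, where $h$ depends on $F$. As $\cK\subseteq\cN_2$, Lemma~\ref{lem:vanish} applies to $h$. We first collect more information about $h$, and then treat the summands of \eqref{eq:decomp} in turn.

\medskip\noindent\emph{Step 1: away from block $j$.} Let $i\ne j$, and consider the functions $u=1\pm p_l$ that vanish on the near square of block $i$. That square is their common zero set. Each $\iota_iu$ lies in $\cN_2$, so Lemma~\ref{lem:vanish}(b) gives $h_i^{\le2}\approx0$ off the near square. Part (a) gives the same on it.

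Suppose the other square of block $i$ is also a joint. Two of the functions $u$ restrict on it to $2$ and $1\pm q_2$. They are $1-p_4,\,1-p_2$ if $i>j$, and $1+p_4,\,1+p_3$ if $i<j$. At this joint both $\gamma^h$ and $(1\pm q_2)\gamma^h$ are nearly constant, so $\gamma^h\approx0$. This covers every joint that is not part of block $j$.

\medskip\noindent\emph{Step 2: the joints of block $j$.} Consider such a joint $i$. Let $K$ be its set of directions in block $j$, and let $O=[8]\setminus K$. The set $O$ is high, since $\deg O\ge6$. Put $\beta_F=-q_1q_2\gamma_i^h/64$. Then $\E\beta_F\approx0$ by Lemma~\ref{lem:vanish}(a). By \eqref{eq:F2} and \eqref{eq:hyp}, for $g=\kappa_iu$,
\begin{equation}\label{eq:spring}
\wh{\phi_g}(F+L)\approx\E[\beta_F\,u\,\chi_L],
\end{equation}
where $\chi_L$ is restricted to the square.

Let $F\supseteq O$ and $l\in K$, and put $\rho=\beta_{F+\{l\}}-p_l\beta_F$. Computing each of $\wh{\phi_g}(F+\{l\})$ and $\wh{\phi_g}(F)$ in two ways gives $\E[\rho u]\approx0$ and $\E[\rho up_l]\approx0$ for all affine $u$. So $\rho\approx0$, and hence $\beta_{O+I}\approx\chi_I\beta_O$ for all $I\subseteq K$. These four functions all have mean $\approx0$, so $\beta_O\approx0$. It follows that $\wh{\phi_g}(F)\approx0$ for all $F\supseteq O$.

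For low $L\subseteq O$, the character $\chi_L$ is constant on the square. So \eqref{eq:spring} gives $\wh{\phi_g}(F+L)\approx\pm\wh{\phi_g}(F)$ for every high $F$. Removing elements of $O$ one at a time, we get $\wh{\phi_g}(F)\approx0$ for all high $F$. Lemma~\ref{lem:cube}(c) extends this to all sets of degree above $s$, so $\phi_g\approx0$. Then \eqref{eq:spring} gives $\beta_F\approx0$ for every high $F$.

We now know that $\gamma_i^h\approx0$ at all joints and for all $F$. Thus all joint terms of $X^F$ are small, and $\phi_{\kappa_iu}\approx0$ for all $i$.

\medskip\noindent\emph{Step 3: the other blocks.} Let $g=\iota_iu$, where $i\ne j$ and $u^{\le2}$ vanishes on the near square. If $u\in R_{>2}$, then $X^F(g,\one)\approx0$ by \eqref{eq:F4} and Steps 1 and 2. If $u$ is low and $\{0,1\}$-valued, then $X^F(g,\one)=X^F(g,g)\approx0$ by \eqref{eq:F1}. By Lemma~\ref{lem:cube}(b), $X^F(g,\one)\approx0$ in all cases.

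Let $K$ be the set of directions of the square of block $j$ that faces block $i$. If $L$ is low and disjoint from $K$, then $x_L$ is a constant $\pm1$ on that whole side of the chain. So $X^F(g,x_L)=\pm X^F(g,\one)\approx0$. By \eqref{eq:hyp} and Lemma~\ref{lem:cube}(c), $\phi_g\approx0$.

\medskip\noindent\emph{Step 4: block $j$.} For $\deg S>s$, write $\phi_S=\phi_{x_S}$. We have
\begin{equation}\label{eq:own}
\wh{\phi_S}(F+L)\approx\Phi_0(\chi_S,\chi_L,h_j).
\end{equation}
Recall that $\wh h_j\approx0$ in degrees two, three and four. So if $\deg S\ge4$, the right side is $\approx0$ unless $\deg(S+L)\ge9$. This gives $\phi_S\approx0$ for $\deg S\in\{4,5,6\}$.

If $\deg S\in\{3,7\}$, the right side is $\approx0$ unless $L$ has degree two and is disjoint from $S$. Let $S'\ne S$ have degree above $s$. We get $\wh{\phi_S}(S')\approx0$ by applying \eqref{eq:own} to $F=S'\cup L$, with $L$ disjoint from $S'$ chosen as follows.
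\begin{itemize}
\item If $S'$ is high, take $L=\emptyset$.
\item If $\deg S'=s+2$, take a single light index.
\item If $\deg S'=s+1$, then $S\not\subseteq S'$. Take a set of degree two that contains an element of $S\setminus S'$. This is possible because $S'$ misses at least two light indices.
\end{itemize}
In particular, $\phi_S\approx0$ for $\deg S=7$. For a light index $l$, applying \eqref{eq:own} with $S=[8]\setminus\{1,l\}$ and $L=\{1\}$ now gives $\wh h_j(\{l\})\approx0$. So $h_j^{\le2}$ is nearly constant. It is $\approx0$ on a joint, so $h_j^{\le2}\approx0$. Hence $\phi_S\approx0$ for $\deg S\ge8$ as well.

This finishes the case $s=3$. For $s=2$ we are left with $\phi_S\approx\theta_S\chi_S$ for $\deg S=3$. If $F\supset S$ has degree five, then \eqref{eq:own} with $L=F\setminus S$ gives $\theta_S\approx\wh h_j([8]\setminus F)$, which depends only on $F$. So $\theta_S\approx\theta_{S'}$ whenever $\deg(S\cup S')\le5$. This relation links every set $S$ of degree three to $\{1,l\}$ for a light $l\in S$, and it links all the sets $\{1,l\}$ to each other. So the $\theta_S$ agree up to $O^*(\eta)$.
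\end{proof}

\subsection{The two scales of a block}

Define $A_j,B_j:\cG\to\C^U$ by $(A_jg)(p)=a_{(j,p)}(g)$ and $(B_jg)(p)=b_{(j,p)}(g)$. By Lemma~\ref{lem:locate}, both maps are within $O^*(\eps)$ of $g\mapsto g_j^{\le2}$.

\begin{lemma}\label{lem:scales}
There are a scalar $\theta_j$ with $0<|\theta_j|\lesssim\eps$ and linear maps $P_j,P_j'=\mathrm{Id}+O^*(\eps)$ on $\cG$ such that:
\begin{enumerate}
\item[(a)] $A_jP_jg=\theta_j\bigl(g_j^{=3}+O^*(\eps\norm g)\bigr)$ for $g\in\cN_2$.
\item[(b)] $\norm{A_jP'_jg}\lesssim|\theta_j|^2\norm g$ for $g\in\cN_3$.
\item[(c)] $\norm{c_\omega}\gtrsim1/|\theta_j|$ for every $\omega$ in block $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $A=A_j$ and $B=B_j$. For $\mu:U\to\C$, let $\Psi_\mu(f,g)=\E[\mu\cdot Af\cdot Bg]$. By Lemma~\ref{lem:relative},
\begin{equation}\label{eq:star}
\Psi_\mu\text{ is within }O^*(\eps\norm{\Psi_\mu})\text{ of a slice.}
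\end{equation}
This remains true when $A$ and $B$ are composed with maps of the form $\mathrm{Id}+O^*(\eps)$ on $\cG$, since that changes $\Psi_\mu$ by $O^*(\eps\norm{\Psi_\mu})$. We make such a change of basis twice.

\medskip\noindent\emph{The first scale.} For $g\in\cN_2$ there is a unique $y_g\in\cT$ with $(Ay_g)^{\le2}=(Ag)^{\le2}$, and $\norm{y_g}\lesssim\eps\norm g$. Let $P_j$ fix $\cT$ and send $g$ to $g-y_g$. Replace $A$ by $AP_j$, and treat $B$ in the same way. Both maps now send $\cN_2$ into $R_{>2}$. Let $\tau\lesssim\eps$ be the larger of their norms on $\cN_2$.

For each set of degree at most four, fix a partition into low sets $L,L'$. Then
\begin{equation}\label{eq:lowprod}
Ax_L\cdot Bx_{L'}=\chi_{L\cup L'}+O^*(\eps).
\end{equation}
So for each $F$ of degree at least five there is $\mu=\chi_F+O^*(\eps)$ such that $\E[\mu v]=0$ for all the products $v$ in \eqref{eq:lowprod}. By \eqref{eq:F1}, the value of a slice at $(x_L,x_{L'})$ depends only on $L+L'$. Hence \eqref{eq:star} shows that $\Psi_\mu=O^*(\eps\norm{\Psi_\mu})$ on $\cT\times\cT$. If either argument lies in $\cN_2$, then $\Psi_\mu=O^*(\tau)$. Therefore $\norm{\Psi_\mu}\lesssim\tau$. All values of $\mu$ have modulus close to one, so Lemma~\ref{lem:relative} gives $\tau>0$ and $\norm{c_\omega}\gtrsim1/\tau$ throughout the block.

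Furthermore, $\Psi_\mu=O^*(\tau^2)$ on $\cN_2\times\cN_2$, and
\[
\Psi_\mu(g,x_L)=\wh{Ag}(F+L)+O^*(\eps\tau)\qquad(g\in\cN_2,\ L\text{ low}).
\]
Let $X^F$ be the slice given by \eqref{eq:star}. Lemma~\ref{lem:rigid}, with $s=2$ and $\eta=\eps\tau$, gives $Ag=\theta_jg_j^{=3}+O^*(\eps\tau)$ on $\cN_2$. Slices are symmetric, so the same holds for $B$ with some scalar $\theta'$. Now let $F=S\cup L$ have degree five, with $\deg S=3$ and $\deg L=2$. Up to $O^*(\eps\tau)$, we have $\theta_j=X^F(x_S,x_L)=X^F(x_L,x_S)=\theta'$. Hence $\tau\lesssim|\theta_j|\lesssim\tau$, which proves (a) and (c).

\medskip\noindent\emph{The second scale.} By (a), for $g\in\cN_3$ there is a unique $z_g\in\iota_j(R_{=3})$ with $(Az_g)^{=3}=(Ag)^{=3}$, and $\norm{z_g}\lesssim\eps\norm g$. Compose $A$ with the map that fixes $\iota_j(R_{\le3})$ and sends $g$ to $g-z_g$. Let $P_j'$ be the product of the two changes of basis, and treat $B$ in the same way. Both maps now send $\cN_3$ into $R_{>3}$, and they still have norm $O^*(\tau)$ on $\cN_2$. Let $\zeta$ be the larger of their norms on $\cN_3$.

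For each set of degree five, fix a partition into $S$ of degree three and $L$ of degree two. Then
\begin{equation}\label{eq:midprod}
\theta_j^{-1}Ax_S\cdot Bx_L=\chi_{S\cup L}+O^*(\eps).
\end{equation}
For each $F$ of degree at least six, choose $\mu=\chi_F+O^*(\eps)$ that annihilates all the products in \eqref{eq:lowprod} and \eqref{eq:midprod}. Let $X_h$ be the slice given by \eqref{eq:star}. We bound $\Psi_\mu$ piece by piece.
\begin{itemize}
\item On $\cT\times\cT$ it is $O^*(\eps\norm{\Psi_\mu})$, as before.
\item On $\cN_2\times\cN_2$ it is $O^*(\tau^2)$.
\item On $\cN_3\times\cT$ it is $O^*(\zeta)$. By \eqref{eq:F2}, this gives $\gamma^h=O^*(\zeta+\eps\norm{\Psi_\mu})$ at the joints of block $j$.
\item Let $\deg S=3$ and let $L$ be low. By the previous item, $\Psi_\mu(x_S,x_L)$ equals $\Phi_0(\chi_S,\chi_L,h_j)$ up to $O^*(\zeta+\eps\norm{\Psi_\mu})$. The latter is zero unless $S\cup L$ has degree five, and then it depends only on $S\cup L$. Since $\Psi_\mu$ vanishes on one partition of each such set, $\Psi_\mu(x_S,x_L)=O^*(\zeta+\eps\norm{\Psi_\mu})$.
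\end{itemize}
The transposed pieces follow from the symmetry of $X_h$. We conclude that $\norm{\Psi_\mu}\lesssim\zeta+\tau^2$.

Finally, $\Psi_\mu(g,x_L)=\wh{Ag}(F+L)+O^*(\eps\zeta)$ for $g\in\cN_3$, and likewise for $B$. So Lemma~\ref{lem:rigid} applies to both maps, with $s=3$ and $\eta=\eps\zeta+\tau^2$. It gives $\zeta\lesssim\eps\zeta+\tau^2$. Thus $\zeta\lesssim\tau^2$, which is (b).
\end{proof}

\subsection{Combining the blocks}

\begin{lemma}\label{lem:square}
For $1\le j<m$ we have $|\theta_{j+1}|\lesssim|\theta_j|^2$.
\end{lemma}

\begin{proof}
Write $a_q$, for $q\in Q$, for the four forms at joint $j$. On the vectors $\iota_j1,\iota_jp_1,\iota_jp_2$ they take the values $1,q_1,q_2$ up to $O^*(\eps)$. So there is $\nu=q_1q_2+O^*(\eps)$ such that the form $\Delta=\E[\nu(q)a_q]$ vanishes on these three vectors. We apply Lemma~\ref{lem:scales}(a) to block $j+1$ and Lemma~\ref{lem:scales}(b) to block $j$. For $g$ of norm $O(1)$, they give
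\begin{align}
\Delta(g)&=\theta_{j+1}\,\wh g_{j+1}(\{1,3\})+O^*(\eps|\theta_{j+1}|+\eps\norm\Delta)&&\text{if }g\in\cN_2^{j+1},\label{eq:right}\\
\Delta(g)&=O^*(|\theta_j|^2+\eps\norm\Delta)&&\text{if }g\in\cN_3^{j}.\label{eq:left}
\end{align}
The terms $\eps\norm\Delta$ account for the changes of basis.

Given any $g\in\cG$, we can subtract a combination of the three vectors to make $\bar g_j=0$. The result is the sum of an element that vanishes on the blocks after $j$ and an element that vanishes on the blocks up to $j$. These lie in $\cN_2^{j+1}$ and $\cN_3^j$ respectively, and have norm $O(\norm g)$. Hence $\norm\Delta\lesssim|\theta_{j+1}|+|\theta_j|^2$.

The vector $g=\iota_{j+1}\chi_{\{1,3\}}$ lies in both spaces. Comparing \eqref{eq:right} and \eqref{eq:left} for it gives $|\theta_{j+1}|\lesssim|\theta_j|^2+\eps|\theta_{j+1}|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
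Part 1 was proved after Lemma~\ref{lem:flat}. For part 2, note that Lemmas~\ref{lem:scales} and~\ref{lem:square} treat each block and each joint separately, with the same constants. So there is $D=k^{O(1)}$ such that $|\theta_1|\le D\eps$, such that $|\theta_{j+1}|\le D|\theta_j|^2$ for all $j$, and such that some term of the original approximation has norm at least $1/(D|\theta_m|)$. By induction, $D|\theta_m|\le(D^2\eps)^{2^{m-1}}$. Choosing $C$ large enough that $k^C\ge D^2$ completes the proof.
\end{proof}

\section{Conclusion and Future Directions}

We showed that a tower of scales can be forced by the function itself, whichever width-$k$ representation is chosen. Together with~\cite{LL}, this places the worst-case order of approximation for border rank $k$ between $2^{\Omega(k)}$ and $2^{\poly(k)}$.

Our lower bound is for approximations with $k$ terms. The tensor $T$ has rank $O(k)$, so it does not give a superpolynomial gap between rank and border rank. It would be interesting to know whether some tensor keeps an exponential order of approximation when $2k$ terms are allowed.

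Corollary~\ref{cor:net} uses the smoothness of the activation and the affine term in \eqref{eq:net} to reach a cubic, and it makes no claim about ReLU networks. Also, the directions of our neurons stay separated, and the tower comes from their linear dependencies. We leave open whether a tower can be forced by colliding directions alone, which would be a natural route to forms of every degree.

\appendix

\section{Deferred Proofs From Section 1}

\subsection{Proof of Corollary~\ref{cor:order}}

Here $t\to0$, and implied constants may depend on the given family. For part 1, divide by $t^h$. The error is $O(t)$ and each term has norm $O(t^{-h})$. Theorem~\ref{thm:main} requires a term of norm $\Omega(t^{-2^{m-1}})$, so $h\ge2^{m-1}$.

For part 2, write $T(t)=\sum_{i=1}^ka_i\otimes b_i\otimes c_i$ for small $t>0$. All three flattenings of $T$ have rank $k$, and hence so do those of $T(t)$. So each of the three families of vectors is a basis. Let $M_x(t)=T(t)(\cdot,\cdot,x)$ and $N(t)=M_x(t)\,\mathrm{adj}(M_y(t))$, where $\mathrm{adj}$ is the adjugate. The $a_i$ are eigenvectors of $N(t)$. At a fixed small $t$ and for generic $x,y$, the eigenvalues are proportional to the distinct numbers $c_i(x)/c_i(y)$. Fix such $x,y$.

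The entries of $N(t)$ are polynomials of degree at most $ke$. So the discriminant of $N(t)$ is a nonzero polynomial of degree at most $k^3e$, and its modulus is $\Omega(t^{k^3e})$. The matrix $N(t)$ and its eigenvalues $\nu_i$ stay bounded. Hence the spectral projectors $\prod_{l\ne i}(N-\nu_l)/(\nu_i-\nu_l)$ have norm $O(t^{-k^3e})$. Applying the $i$-th projector to the first mode of $T(t)$ gives $a_i\otimes b_i\otimes c_i$. Thus every term has norm $O(t^{-k^3e})$ while the error is $O(t)$, and Theorem~\ref{thm:main} gives $k^3e\ge2^{m-1}$. \qed

\subsection{Proof of Corollary~\ref{cor:net}}

By Taylor's theorem,
\[
\frac{6}{\delta^3\sigma'''(b)}\bigl(\sigma(b+\delta z)-\sigma(b)-\delta\sigma'(b)z\bigr)=z^3+O(\delta z^4).
\]
So one neuron and an affine function approximate the cube of a unit linear form to error $O(\delta)$, with weights $O(\delta^{-3})$. Together with part 1 of Theorem~\ref{thm:main}, this proves part 1.

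For part 2, Lemma~\ref{lem:hermite} shows that $M(F)$ is a sum of $k$ terms of rank at most one, and that $\norm{M(F)-T}_F\le\eps$. By the Gaussian Poincar\'e inequality, the $i$-th neuron has variance at most $4\lambda_i^2\norm{u_i}^2$. So its term has norm at most $|\lambda_i|\norm{u_i}$, and Theorem~\ref{thm:main} applies.

For part 3, apply Lemma~\ref{lem:block} to every block of \eqref{eq:Phi} with the same $t=\eps/\poly(k)$, and do not clump. Write the joint terms exactly, using $6xy^2=(x+y)^3+(x-y)^3-2x^3$. This approximates $f$ to error $\eps/2$ by at most $268m\le1.07k$ cubes with coefficients $\poly(k/\eps)$. Replace each cube by a neuron as above, with $\delta=1/\poly(k/\eps)$. \qed

\end{document}
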